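# The Shape of the Empirical Critical Set for the Class of Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

All the critical sets of a model class share the same exponential rate, so this rate cannot tell which of them is responsible for a large deviation. We answer this question for the class of convex sets of $\mathbb R^d$, $d\ge2$, at a fixed deviation $\epsilon$, when the data have a continuous positive density on a convex body. The local complexity of a critical set turns out to be its affine surface area, weighted by the density. It enters the logarithm of the probability tail at order $n^{(d-1)/(d+1)}$, with a positive coefficient that depends only on $d$ and $\epsilon$ and is given by a variational formula. We obtain a two-term expansion of the logarithm of the tail, and a large deviation principle for the empirical critical set given the rare event. For the uniform distribution on any planar convex body, this set converges in conditional law to a random ellipse with an explicit distribution. The same holds with ellipsoids in higher dimensions, whenever an ellipsoid of critical volume fits in the interior of the support.

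## 1 Introduction

Distribution-dependent Vapnik-Chervonenkis (VC) theory studies the probability that some set of a model class has an empirical frequency exceeding its probability by $\epsilon$. Vayatis [15] (see also [16]) showed that the exponential rate of this event is set by a small part of the class, the *critical sets*. He proposed to split the event according to the critical set near which the worst deviation occurs, and conjectured that each critical set carries a *local complexity* of its own.

This suggests a question. Suppose that the class contains critical sets of every shape, and that the rare event has occurred. *What does the set of worst deviation look like?* We answer it for the class of all convex sets. This class has infinite VC dimension, so it lies outside the conjectures of [15], and its local complexities are large enough to select a shape. For instance, if a large uniform sample in the square puts an excess $\epsilon$ on some convex set, then with high probability that set is close to an ellipse.

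Earlier results do not reach the scale at which this selection takes place. Sanov's theorem gives the exponential rate, for which all critical sets are tied. Bronshtein's entropy estimate [5], combined with Chernoff's inequality, bounds the next term by $O(n^{(d-1)/(d+1)})$. The refined inequalities of Talagrand [13], and their Gaussian counterparts ([1], [10]), are expressed through entropy and contain unspecified constants, whereas the selection depends on the exact ratios between the second-order coefficients of different critical sets. To our knowledge, even the existence of these coefficients was not known, in any dimension.

Several of our tools come from elsewhere. Lifshits [7] related the tail of a Gaussian supremum to its Laplace transform. The Laplace transform we use is a Shtarkov integral [12], a quantity used for upper bounds on rare events in [6]. Affine perimeter is known to govern other planar models: lattice polygons [17], points in convex position [4], and longest convex chains [2] (see also [9]). We borrow superadditivity along a parabola from [2], and the use of Vitali coverings from [8].

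We first fix the setting and give a heuristic count. We then state the main theorems and apply them to the uniform distribution and to polytopes. Complete proofs are in the **Appendix**.

## 2 Setting

### 2.1 Notations

Let $D\subset\mathbb R^d$, $d\ge2$, be a convex body. Let $\mu$ be a probability measure on $D$ whose density $f$ is continuous and positive on $D$, and let $\mu_n$ be the empirical measure of an i.i.d. sample of size $n$. We write $|A|$ for the volume of $A$, and $\mathrm{Leb}_A$ for Lebesgue measure on $A$.

The class $\Gamma$ consists of the nonempty compact convex subsets of $D$. It is compact for the Hausdorff distance $d_H$, and $\mathcal N(\gamma,\alpha)$ denotes its closed ball of center $\gamma$ and radius $\alpha$. Throughout, $\epsilon\in(0,1)$ is fixed and
$$\kappa=\frac{d-1}{d+1}.$$

A set $C\in\Gamma$ is a *witness* if $\mu_n(C)-\mu(C)>\epsilon$. For $\mathcal F\subset\Gamma$, let $\Omega_n(\mathcal F)$ be the event that $\mathcal F$ contains a witness. We put
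$$\Omega_n=\Omega_n(\Gamma),\qquad \rho(\mu,n,\epsilon)=\mathbf{Pr}\{\Omega_n\}.$$
The information function is $H(s,q)=s\log\frac sq+(1-s)\log\frac{1-s}{1-q}$.

### 2.2 Basic definitions

The first definition follows [15].

**Definition 2.1 (critical sets)** *The critical value $p$ minimizes $q\mapsto H(q+\epsilon,q)$, and we set $I=H(p+\epsilon,p)$. The critical sets are the elements of $\Gamma_p=\{C\in\Gamma:\mu(C)=p\}$. The empirical critical set $C_n$ is a maximizer of $\mu_n(C)-\mu(C)$ over $\Gamma$.*

The maximum is attained at the convex hull of a subsample. We take $C_n$ of this form and break ties by a fixed rule.

**Remark 2.2** Put $a=(q+\epsilon)/q$ and $b=(1-q-\epsilon)/(1-q)$. The derivative of $H(q+\epsilon,q)$ is $\log(a/b)-(a-b)$, which increases strictly from $-\infty$ to $+\infty$ on $(0,1-\epsilon)$. So $p$ is unique. From now on $a$ and $b$ are evaluated at $q=p$. Since $pa+(1-p)b=1$, we have
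$$\lambda:=\log(a/b)=a-b,\qquad I=\lambda\epsilon+1-b+\log b. \tag{1}$$
The logarithmic mean of $a$ and $b$ equals $1$ and is smaller than $(a+b)/2$. Hence $p<1/2$.

**Definition 2.3 (weighted affine surface area)** *For a convex body $K\subset D$ with generalized Gauss curvature $\mathsf k_K$, let*
$$\mathcal A(K)=\int_{\partial K}f^{\kappa}\;\mathsf k_K^{1/(d+1)}\,d\mathcal H^{d-1}.$$

The curvature exists almost everywhere by Alexandrov's theorem. Without the weight $f^\kappa$, the integral is the affine surface area $\mathrm{as}(K)$. It vanishes on polytopes. If $\beta_d$ is the volume of the unit ball, the affine isoperimetric inequality (see [11]) reads
$$\mathrm{as}(K)\le d\,\beta_d^{2/(d+1)}|K|^\kappa, \tag{2}$$
with equality if and only if $K$ is an ellipsoid.

## 3 Heuristics - The Planar Case

This section is not used in the proofs. In a finite class, the tail is roughly the number of critical sets times the tail of one of them. So we count the sets near a critical set $\gamma$ that a sample can tell apart.

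An arc of $\partial\gamma$ with length $\ell$ and curvature $\mathsf k$ cuts off a cap of area of order $\mathsf k\ell^3$. This cap holds about one sample point when $nf\mathsf k\ell^3\approx1$. The boundary therefore carries about
$$n^{1/3}\int_{\partial\gamma}(f\mathsf k)^{1/3}=n^{1/3}\mathcal A(\gamma)$$
such caps. Each can be kept or removed without destroying convexity. We thus expect $\gamma$ to count as $\exp\{c\,n^{1/3}\mathcal A(\gamma)\}$ critical sets. The work is to show that one constant $c$ serves for all critical sets, however irregular.

## 4 Local Complexity of Convex Sets - Main Results

**Theorem 4.1 (local complexity)** *There is a constant $c=c(d,\epsilon)\in(0,\infty)$, independent of $D$ and $f$, such that for every critical set $\gamma$,*
$$\lim_{\alpha\to0}\ \limsup_{n\to\infty}\left|\frac{\log\mathbf{Pr}\{\Omega_n,\ C_n\in\mathcal N(\gamma,\alpha)\}+nI}{n^\kappa}-c\,\mathcal A(\gamma)\right|=0 .$$

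No smoothness of $\gamma$ is assumed, and $\gamma$ may touch $\partial D$. The constant is given by formula (8). The neighbourhoods $\{C:\mu(C\Delta\gamma)\le\alpha\}$ used in [15] form an equivalent base at $\gamma$, so they can replace $\mathcal N(\gamma,\alpha)$.

**Theorem 4.2 (selection of the critical set)** *The functional $\mathcal A$ attains a maximum $\mathcal A^*>0$ on $\Gamma_p$, and*
$$\rho(\mu,n,\epsilon)=\exp\left\{-nH(p+\epsilon,p)+\big(c\,\mathcal A^*+o(1)\big)\,n^{\kappa}\right\}. \tag{3}$$
*The conditional laws of $C_n$ given $\Omega_n$ satisfy the large deviation principle on $\Gamma$ at speed $n^\kappa$. The rate function is $c(\mathcal A^*-\mathcal A)$ on $\Gamma_p$ and $+\infty$ elsewhere. In particular, these laws concentrate near the critical sets that maximize $\mathcal A$.*

## 5 Applications

### 5.1 The uniform distribution

Let $\mu$ be uniform on $D$, and let $\mathcal E$ be the space of ellipsoids of volume $p|D|$. The affine maps of determinant one act transitively on $\mathcal E$. They preserve a Radon measure $\Theta$, unique up to a factor, which is the product of Lebesgue measure for the center and the invariant measure on $SL(d)/SO(d)$ for the shape. Let $\mathcal E_D$ be the set of $E\in\mathcal E$ contained in $D$.

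Theorem 4.2 leaves all these ellipsoids tied. The next result resolves this tie as well.

**Theorem 5.1 (random ellipsoid)** *Let $\mu$ be uniform on $D$, and assume that some $E\in\mathcal E$ lies in the interior of $D$. Then (3) holds with $\mathcal A^*=d\,\beta_d^{2/(d+1)}p^\kappa$. Moreover, the conditional law of $C_n$ given $\Omega_n$ converges weakly to*
$$\Theta(\,\cdot\,\cap\mathcal E_D)\,/\,\Theta(\mathcal E_D).$$

Every planar convex body contains an ellipse with at least the fraction $\pi/(3\sqrt3)>1/2$ of its area (the planar case of the volume ratio theorem of [3]). Since $p<1/2$, **the assumption always holds in the plane**. It also holds for every $\epsilon$ when $D$ is a ball or a three-dimensional cube.

**Example.** Describe an ellipse by its center $x$, its axis ratio $e^s$ with $s\ge0$, and the direction $\theta\in[0,\pi)$ of its major axis. Then $d\Theta=\sinh s\,ds\,d\theta\,dx$. When $D$ is the unit square, the limit law of $(s,\theta)$ has density proportional to
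$$\sinh s\ \prod_{\pm}\Big(1-2\sqrt{\tfrac p\pi\,(\cosh s\pm\sinh s\cos2\theta)}\Big)_+ .$$
Given $(s,\theta)$, the center is uniform among the positions where the ellipse fits.

In the plane we also have an explicit bound on the constant.

**Proposition 5.2** *We have $c(2,\epsilon)\le3(\lambda/4)^{1/3}$.*

### 5.2 Polytopes

The same selection occurs in classes of polytopes whose size grows with the sample. In the plane, convex polygons with at most $v$ vertices have finite VC dimension $2v+1$.

**Proposition 5.3** *Let $v_n/n^\kappa\to\infty$. For large $n$, the conditional probability given $\Omega_n$ that $C_n$ has more than $v_n$ vertices is at most $e^{-v_n/2}$. Consequently, Theorems 4.1, 4.2 and 5.1 remain true, with the same limits, when $\Omega_n$ and $C_n$ are defined from the polytopes in $D$ with at most $v_n$ vertices.*

## 6 Conclusions and Open Questions

For convex sets at a fixed deviation, we have found that:

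- the local complexity of a critical set is a multiple of its weighted affine surface area;
- the rare event selects the critical sets of largest local complexity;
- for uniform data in the plane, the selected set is an ellipse drawn from the invariant measure.

We have no closed form for $c(d,\epsilon)$. The regime $\epsilon=\epsilon_n\to0$ and the fluctuations of $C_n$ around its ellipse also remain open.

## Appendix - Proofs

We write $m=d-1$. All suprema below are suprema of jointly Borel functions over Borel parameter sets, hence universally measurable.

### A.1 Reduction to critical sets

**Lemma A.1** *For each $\alpha>0$ there is $I'>I$ with the following property. For large $n$, outside an event of probability at most $e^{-nI'}$, all witnesses are within distance $\alpha$ of each other and of $\Gamma_p$.*

*Proof.* Consider the compact set of pairs $(C,C')\in\Gamma^2$ such that $d_H(C,C')\ge\alpha$ or $d_H(C,\Gamma_p)\ge\alpha$. Let $\mathcal M$ be the set of probability measures $\nu$ on $D$ for which some such pair satisfies $\nu(C)\ge\mu(C)+\epsilon$ and $\nu(C')\ge\mu(C')+\epsilon$. Since $\nu(C)$ is jointly upper semicontinuous and $\mu(C)$ is continuous, $\mathcal M$ is weakly compact.

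If $\nu(C)\ge\mu(C)+\epsilon$, then $\mathrm{KL}(\nu\|\mu)\ge H(\nu(C),\mu(C))\ge I$. Equality forces $C\in\Gamma_p$ and $d\nu/d\mu=a\mathbb 1_C+b\mathbb 1_{D\setminus C}$, and this density determines the convex body $C$. So equality is impossible on $\mathcal M$. By lower semicontinuity, $\inf_{\mathcal M}\mathrm{KL}(\cdot\|\mu)>I$, and Sanov's theorem concludes. ∎

### A.2 A Poisson functional

Let $\omega$ be a finite absolutely continuous measure, and let $N$ be a Poisson process of intensity $b\omega$. For a family $\mathcal F$ of closed convex sets, put
$$L_\omega(C)=e^{\lambda(N(C)-\omega(C))},\qquad \Lambda(\mathcal F,\omega)=\log\mathbb E\sup_{C\in\mathcal F}L_\omega(C).$$
By (1), $\mathbb E L_\omega(C)=1$, so $\Lambda\ge0$. The quantity $\Lambda$ increases with $\mathcal F$ and depends only on the traces of $\mathcal F$ on a set carrying $\omega$. It is unchanged when an affine bijection is applied to both arguments. We need three further properties.

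First, $L_{\omega+\omega'}$ is the product of independent copies of $L_\omega$ and $L_{\omega'}$. Hence
$$\Lambda(\mathcal F,\omega)\le\Lambda(\mathcal F,\omega+\omega')\le\Lambda(\mathcal F,\omega)+\Lambda(\mathcal F,\omega'). \tag{4}$$
For the left inequality, move the expectation of the second factor inside the supremum. In particular, a region on which all members of $\mathcal F$ coincide contributes nothing.

Second, let $\omega_i$ be finitely many measures carried by disjoint sets $V_i$, with $\sum\omega_i\le\omega$. Suppose that for every choice of $C_i\in\mathcal F_i$, some $C\in\mathcal F$ coincides with $C_i$ on $V_i$ for all $i$. Then (4) and independence give
$$\Lambda(\mathcal F,\omega)\ge\sum_i\Lambda(\mathcal F_i,\omega_i). \tag{5}$$

Third, take $\omega=n\mu$. Given $N(D)=n$, the process $N$ is distributed as $n\mu_n$. By (1) and Stirling's bounds,
$$(e\sqrt n)^{-1}e^{n(I-\lambda\epsilon)}\le\mathbf{Pr}\{N(D)=n\}\le e^{n(I-\lambda\epsilon)}. \tag{6}$$
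Markov's inequality then yields, for $\mathcal F\subset\Gamma$,
$$\mathbf{Pr}\{\Omega_n(\mathcal F)\}\le e\sqrt n\,\exp\{-nI+\Lambda(\mathcal F,n\mu)\}. \tag{7}$$

We use Bronshtein's theorem in its bracketing form ([5], [14, Corollary 2.7.9]). Let $W$ be a bounded convex set of positive volume and let $\xi>0$. Then the convex subsets of $W$ are covered by at most $\exp\{B_d\,\xi^{-m/2}\}$ brackets $C^-\subset C\subset C^+$ with $|C^+\setminus C^-|\le\xi|W|$. The constant depends only on $d$, by affine invariance and John's theorem.

**Lemma A.2** *Let $\omega\le t\,\mathrm{Leb}_W$ and $|s_1|,|s_2|\le\lambda+1$. For closed convex $C$, put $\phi_C=s_1\mathbb 1_C+s_2\mathbb 1_{C^c}$ and*
$$M_C=\exp\Big\{\int\phi_C\,dN-b\int(e^{\phi_C}-1)\,d\omega\Big\}.$$
*Then $\log\mathbb E\sup_CM_C\le B\,(t|W|)^\kappa$, with $B=B(d,\epsilon)$. In particular, $\Lambda(\mathcal F,\omega)\le B\,(t|W|)^\kappa$ for every $\mathcal F$.*

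*Proof.* When $C\cap W$ ranges over one bracket, we have $\phi^-\le\phi_C\le\phi^+$ on $W$, where $\phi^\pm$ take values in $\{s_1,s_2\}$ and differ on a volume at most $\xi|W|$. The supremum of $M_C$ over this bracket has expectation at most
$$\exp\Big\{b\int(e^{\phi^+}-e^{\phi^-})\,d\omega\Big\}\le\exp\{be^{\lambda+1}t\xi|W|\}.$$
Sum over the brackets and take $\xi=(t|W|)^{-2/(d+1)}$. The last claim is the case $s_1=\lambda$, $s_2=0$. ∎

### A.3 The paraboloid and the constant

Write points as $(x,y)\in\mathbb R^m\times\mathbb R$. Let $\psi(x)=|x|^2/2$ and $Q=[-\frac12,\frac12]^m$. For $0\le\delta\le1/200$, put
$$Q_\delta=(1+12\sqrt\delta)\,Q\subset2Q,\qquad W_\delta=\operatorname{int}Q_\delta\times(-1,m).$$
From now on $0<\delta\le1/200$. Let $\mathcal P_\delta$ be the family of continuous convex functions $u$ on $2Q$ with $|u-\psi|\le\delta$, identified with their epigraphs. We define
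$$h(\delta,t)=\Lambda(\mathcal P_\delta,t\,\mathrm{Leb}_{W_0}),\qquad c=\sup_{0<\delta\le1/200,\ t>0}\ \frac{h(\delta,t)}{(1+12\sqrt\delta)^m\,t^\kappa}. \tag{8}$$

An affine bijection $T$ is a *$\delta$-chart* of a closed convex set $K$ if the following two conditions hold:

- $2Q\times\{m\}$ lies in the interior of $T^{-1}K$;
- the convex function $g(x)=\inf\{y:(x,y)\in T^{-1}K\}$ satisfies $|g-\psi|\le\delta$ on $2Q$.

**Lemma A.3 (gluing)** *Let $T_i$ be finitely many $\delta$-charts of $K$ whose boxes $T_iW_\delta$ are disjoint. There are closed convex sets $K_{\mathbf u}\subset K$, indexed by $\mathbf u=(u_i)$ with $u_i\in\mathcal P_\delta$, which coincide with $K$ outside the boxes and have the following property. Suppose that $\omega\ge t_i\,\mathrm{Leb}_{T_iW_0}$ for each $i$, and that each $K_{\mathbf u}$ coincides on $\bigcup T_iW_0$ with a member of $\mathcal F$. Then*
$$\Lambda(\mathcal F,\omega)\ge\sum_ih(\delta,t_i|\det T_i|).$$

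*Proof.* For $u\in\mathcal P_\delta$, let $\hat u=3\delta+\sup\ell$ on $\mathbb R^m$, where $\ell$ ranges over the affine functions supporting $u$ at a point $x_0\in Q$. Thus $\hat u=u+3\delta$ on $Q$.

For such an $\ell$, write $(\ell-\psi)(x)=s-|x-z|^2/2$. This function is at least $-\delta$ at $x_0$, and at most $\delta$ on $2Q$. If $|z-x_0|>2\sqrt\delta$, a step of length $2\sqrt\delta$ from $x_0$ towards $z$ would stay in $2Q$ and raise it by more than $2\delta$. So $|z-x_0|\le2\sqrt\delta$, and hence $z\in2Q$ and $s\le\delta$. It follows that
$$\hat u\le\psi+4\delta\ \text{ on }\mathbb R^m,\qquad \ell+3\delta\le\psi-4\delta\ \text{ on }\partial Q_\delta. \tag{9}$$

Let $g$ be the function attached to a $\delta$-chart. The convex function $g-\ell-3\delta$ is negative at $x_0$ and positive on $\partial Q_\delta$, hence positive outside $Q_\delta$. So $\hat u>g$ on $Q$, and $\hat u\le g$ outside $\operatorname{int}Q_\delta$.

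Now put
$$K_{\mathbf u}=K\cap\bigcap_iT_i(\operatorname{epi}\hat u_i).$$
The $i$-th intersection removes from $K$ only points of $T_iW_\delta$. On $T_iW_0$, the set $K_{\mathbf u}$ therefore coincides with $T_i(\operatorname{epi}(u_i+3\delta))$. The vertical shift by $3\delta$ does not change $h$, because the layer in which the epigraphs differ stays inside $W_0$. Apply (5). ∎

**Lemma A.4** *We have $0<c<\infty$, and $\liminf_{t\to\infty}t^{-\kappa}h(\delta,t)\ge c$ for every $\delta$.*

*Proof.* Finiteness follows from Lemma A.2. Positivity holds because the maximum of two mean-one variables that are not almost surely equal has mean greater than one.

Fix $\delta'$ and $t'$, and let $r=(t'/t)^{1/(d+1)}$. The maps
$$T_z(x,y)=\big(z+rx,\ \psi(z)+r\langle z,x\rangle+r^2y\big)$$
preserve $K=\operatorname{epi}\psi$, so they are $\delta'$-charts of $K$. Their determinant is $t'/t$. We can place $J=\lfloor r^{-1}(1+12\sqrt{\delta'})^{-1}\rfloor^m$ non-overlapping cubes $z+rQ_{\delta'}$ in $Q$.

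For large $t$, the corresponding boxes lie in $W_0$. By (9), each $K_{\mathbf u}$ is then the epigraph of a convex function between $\psi$ and $\psi+4\delta'r^2\le\psi+\delta$. Lemma A.3 gives $h(\delta,t)\ge J\,h(\delta',t')$. Since $r^{-m}=(t/t')^\kappa$, we conclude by letting $t\to\infty$ and taking the supremum over $\delta'$ and $t'$. ∎

### A.4 Covering the boundary of a convex body

**Lemma A.5** *Let $K$ be a convex body. For each $\delta$ there are finitely many affine bijections $T_i$, $i\in\mathcal I\cup\mathcal I'$, with $T_i(0)\in\partial K$, whose boxes $T_iW_\delta$ are disjoint and have diameter at most $\delta$. Those with $i\in\mathcal I$ are $\delta/2$-charts of $K$. Moreover, as $\delta\to0$:*

1. *the measure that puts mass $|\det T_i|^\kappa$ at $T_i(0)$, for $i\in\mathcal I$, converges weakly to $\mathsf k_K^{1/(d+1)}d\mathcal H^m$ on $\partial K$;*
2. *$\sum_{i\in\mathcal I'}|\det T_i|^\kappa\to0$;*
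3. *the compact set $\partial K\setminus\bigcup_{\mathcal I\cup\mathcal I'}T_iW_0$ has area tending to $0$.*

*Proof.* Choose the vertical direction so that the boundary points with a horizontal normal have zero area. By Fubini's theorem, almost every direction will do. Up to a null set, $\partial K$ then consists of a lower and an upper graph over the interior $U$ of the projection of $K$.

Let $\sigma$ be the lift of $\mathrm{Leb}_U$ to both graphs. Surface area is finite and absolutely continuous with respect to $\sigma$. On the graph of a function $g$, we have
$$\mathsf k_K^{1/(d+1)}d\mathcal H^m=w\,d\sigma,\qquad w=|\det D^2g|^{1/(d+1)},$$
and $w$ is integrable by (2). We describe the construction on the lower graph; the upper one is treated by reflection.

Almost every $z\in U$ is a Lebesgue point of $w$ at which $g$ has a second-order Taylor expansion, with Hessian $A$. If $\det A>0$, put $S=A^{-1/2}$. Otherwise put $S=(A+s\,\mathrm{Id})^{-1/2}$, with $s>0$ so small that $\det(A+s\,\mathrm{Id})\le\delta^{d+1}$. Let
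$$T(x,y)=\big(z+rSx,\ g(z)+r\langle\nabla g(z),Sx\rangle+r^2y\big).$$
We have $|\det T|^\kappa=w(z)\,|rSQ|$ in the first case, and $|\det T|^\kappa\le\delta\,|rSQ|$ in the second. Call the part of the graph above $z+rSQ_\delta$ a *cell*. For all small $r$:

- in the first case, $T$ is a $\delta/2$-chart;
- in both cases, the graph above the interior of $z+rSQ$ lies in $TW_0$;
- the $\sigma$-average of $|w-w(z)|$ over the cell is at most $\delta$;
- the cell and the box $TW_\delta$ have diameter at most $\delta$, and the box lies below the mean of the two graphs.

By Vitali's theorem, in the form that allows the eccentricity to depend on the point, finitely many disjoint cells cover both graphs up to $\sigma$-measure $\delta$. Their boxes are disjoint. Let $\mathcal I$ and $\mathcal I'$ index the first and second cases.

A cell has $\sigma$-measure $(1+12\sqrt\delta)^m|rSQ|$, and only a fraction $O(\sqrt\delta)$ of it lies outside $TW_0$. The three claims follow by summing over the cells, using the integrability of $w$ and the absolute continuity of surface area on the uncovered part. ∎

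The next lemma controls the uncovered part, which includes all the singularities of $\partial K$ that the boxes miss.

**Lemma A.6** *For a convex body $K$ there is a constant $B_K$ such that every compact $F\subset\partial K$ of area less than $s$ is covered by finitely many bounded open convex sets $V_j$ with $\sum|V_j|^\kappa\le B_K\,s^{1-\kappa}$.*

*Proof.* The boundary is a finite union of compact pieces, each of which lies, in suitable orthonormal coordinates, on the graph of a Lipschitz convex function $g:\mathbb R^m\to\mathbb R$. It suffices to treat one piece. For $z\in r\mathbb Z^m$, let $\ell_z$ support $g$ at $z$, and put
$$\tau_z=r^2+\sum_{i=1}^m\big[g(z+mr\mathbf e_i)+g(z-mr\mathbf e_i)-2g(z)\big].$$
By convexity, $0\le g-\ell_z<\tau_z$ on the convex hull of the points $z\pm mr\mathbf e_i$, which contains the cube $z+(-r,r)^m$. The graph above this cube thus lies in
$$V_z=\{(x,y):x\in z+(-r,r)^m,\ |y-\ell_z(x)|<\tau_z\}.$$

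Restrict $z$ to a fixed large cube. The second differences are nonnegative, and they telescope to $O(r)$ along each progression of step $mr\mathbf e_i$. There are $O(r^{1-m})$ such progressions. Hence $\sum\tau_z=O(r^{2-m})$ and $\sum|V_z|=O(r^2)$, with constants depending only on $K$.

The projection of $F$ is compact and has measure less than $s$. So for small $r$, at most $sr^{-m}$ of the cubes meet it. Summing over these, Hölder's inequality gives $\sum|V_z|^\kappa\le(sr^{-m})^{1-\kappa}\,O(r^{2\kappa})$. Finally, $m(1-\kappa)=2\kappa$. ∎

### A.5 The Poisson functional near a critical set

**Proposition A.7** *For $\gamma\in\Gamma_p$,*
$$\lim_{\alpha\to0}\limsup_{n\to\infty}\ n^{-\kappa}\Lambda(\mathcal N(\gamma,\alpha),n\mu)\le c\,\mathcal A(\gamma).$$

*Proof.* Fix $\delta$ and apply Lemma A.5 to $\gamma$. Cover the rest of $\partial\gamma$ by Lemma A.6. The sets $T_iW_0$ and $V_j$ form an open cover of $\partial\gamma$, so for small $\alpha$ every $C\in\mathcal N(\gamma,\alpha)$ coincides with $\gamma$ outside their union.

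For small $\alpha$, each $T_i$ with $i\in\mathcal I$ is also a $\delta$-chart of every such $C$. Indeed, $2Q\times\{m\}$ and the graph of $\psi+\delta$ over $2Q$ are compact subsets of the interior of $T_i^{-1}\gamma$, while the graph of $\psi-\delta$ over $2Q$ is a compact subset of its complement.

Let $\bar f_i$ be the supremum of $f$ on $D\cap T_iW_0$. By (4), (8) and Lemma A.2,
$$\frac{\Lambda(\mathcal N(\gamma,\alpha),n\mu)}{n^\kappa}\le c\,(1+12\sqrt\delta)^m\sum_{\mathcal I}\big(\bar f_i|\det T_i|\big)^\kappa+B\|f\|_\infty^\kappa\Big(\sum_{\mathcal I'}|T_iW_0|^\kappa+\sum_j|V_j|^\kappa\Big).$$
As $\delta\to0$, the right side tends to $c\,\mathcal A(\gamma)$ by Lemmas A.5 and A.6. ∎

For the lower bound we need sets of measure exactly $p$.

**Proposition A.8** *For $\gamma\in\Gamma_p$ and $\alpha>0$,*
$$\liminf_{n\to\infty}\ n^{-\kappa}\Lambda(\mathcal N(\gamma,\alpha)\cap\Gamma_p,n\mu)\ge c\,\mathcal A(\gamma).$$

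*Proof.* Let $\mathbb H_s$ be the closed halfspace where the first coordinate is at most $s$. Let $\mathcal A_s(K)$ be the part of the integral $\mathcal A(K)$ that comes from the interior of $\mathbb H_s$. Given $\eta>0$, we first find a number $s$ and a convex body $K\subset\operatorname{int}D$ such that $K$ and $K\cap\mathbb H_s$ are convex bodies within distance $\alpha/2$ of $\gamma$, and
$$\mu(K\cap\mathbb H_s)<p<\mu(K),\qquad \mathcal A_s(K)>\mathcal A(\gamma)-\eta. \tag{10}$$

A face of $\gamma$ carries no affine surface area. So for $s$ slightly below the maximum of the first coordinate on $\gamma$, the body $\gamma\cap\mathbb H_s$ is close to $\gamma$, has measure less than $p$, and $\mathcal A_s(\gamma)>\mathcal A(\gamma)-\eta$.

Since $\gamma\ne D$, there are points $z_j\in D\setminus\gamma$ converging to some $z\in\partial\gamma$. The bodies $\gamma_j=\operatorname{conv}(\gamma\cup\{z_j\})$ converge to $\gamma$ and have measure greater than $p$. Let $\zeta\ne z$ be a point of $\partial\gamma$ with positive curvature. Its unique supporting hyperplane meets $\gamma$ only at $\zeta$. So for large $j$, the point $z_j$ lies in all supporting halfspaces of $\gamma$ at points near $\zeta$, and $\gamma_j$ coincides with $\gamma$ near $\zeta$. Fatou's lemma gives $\liminf\mathcal A_s(\gamma_j)\ge\mathcal A_s(\gamma)$.

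Fix a large $j$ and shrink $\gamma_j$ slightly towards an interior point. By the continuity of $f$ and Fatou's lemma again, the resulting body $K$ has all the required properties.

Now apply Lemma A.5 to $K$, keep the charts $T_i$, $i\in\mathcal I$, whose boxes lie in $\mathbb H_s$, and form the sets $K_{\mathbf u}$ of Lemma A.3. These contain every point of $K$ at distance more than $\delta$ from $\partial K$. For small $\delta$, the boxes lie in $D$, and (10) gives
$$\mu(K_{\mathbf u}\cap\mathbb H_s)<p<\mu(K_{\mathbf u})\quad\text{for all }\mathbf u.$$
So for each $\mathbf u$ there is $s'>s$ with $\mu(K_{\mathbf u}\cap\mathbb H_{s'})=p$. This set coincides with $K_{\mathbf u}$ on the boxes, and it belongs to $\mathcal N(\gamma,\alpha)$ when $\delta$ is small.

Let $\underline f_i$ be the infimum of $f$ on $T_iW_0$. By Lemmas A.3 and A.4, the lower limit in the statement is at least $c\sum(\underline f_i|\det T_i|)^\kappa$, summed over the charts we kept. As $\delta\to0$, Lemma A.5(1) shows that it is at least $c\,\mathcal A_s(K)$. Let $\eta\to0$. ∎

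### A.6 Back to a sample of size $n$

**Proposition A.9** *For $\gamma\in\Gamma_p$ and $\alpha>0$,*
$$\liminf_{n\to\infty}\ n^{-\kappa}\big(\log\mathbf{Pr}\{\Omega_n(\mathcal N(\gamma,\alpha))\}+nI\big)\ge c\,\mathcal A(\gamma).$$

*Proof.* The probability increases with $\alpha$, so an error that vanishes as $\alpha\to0$ is harmless. Let $R$ be the set of points of $D$ within distance $\alpha$ of $\partial\gamma$, and put
$$D_1=\gamma\setminus R,\qquad D_2=D\setminus(\gamma\cup R),\qquad\eta=\mu(R).$$
Take $\alpha$ so small that $\eta\le p/2$. Every member of $\mathcal F=\mathcal N(\gamma,\alpha)\cap\Gamma_p$ contains $D_1$ and misses $D_2$.

Let $N$ have intensity $bn\mu$. For $C\in\mathcal F$, put
$$L(C)=e^{\lambda(N(C\cap R)-n\mu(C\cap R))},$$
$$Y_C=N(C\cap R)-an\mu(C\cap R),\qquad Y'_C=N(R\setminus C)-bn\mu(R\setminus C).$$
Then $\mathbb E\sup_{\mathcal F}L=e^{\Lambda_n}$, where $\Lambda_n=\Lambda(\mathcal F,n\mu)\ge0$.

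*Step 1: the counts in $R$ can be taken typical.* For $|\tau|\le1$,
$$L(C)e^{\tau Y_C}=M_C\exp\{an\mu(C\cap R)(e^\tau-1-\tau)\}\le M_C\,e^{an\eta\tau^2},$$
where $M_C$ is as in Lemma A.2, with $\omega=n\mu|_R$ and $(s_1,s_2)=(\lambda+\tau,0)$. The same bound holds for $Y'_C$, with $(s_1,s_2)=(\lambda,\tau)$. Set
$$B_1=B(\|f\|_\infty|D|)^\kappa,\qquad\Delta=\big(8aB_1\eta\,n^{1+\kappa}\big)^{1/2}.$$
Call $C$ *typical* if $|Y_C|\le\Delta$ and $|Y'_C|\le\Delta$. Take $\tau=\pm\Delta/(2an\eta)$, which tends to $0$ as $n\to\infty$. Lemma A.2 gives
$$\mathbb E\sup_{\mathcal F}L(C)\mathbb 1_{\{C\text{ not typical}\}}\le4\exp\Big\{B_1n^\kappa-\frac{\Delta^2}{4an\eta}\Big\}=4e^{-B_1n^\kappa}.$$
Hence, for large $n$,
$$\mathbb E\sup_{\mathcal F}L(C)\mathbb 1_{\{C\text{ typical}\}}\ge\tfrac12e^{\Lambda_n}. \tag{11}$$

*Step 2: adjusting the counts outside $R$.* Condition on $N|_R$, and let $C\in\mathcal F$ be typical. Put
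$$n_+=\lfloor n(p+\epsilon)\rfloor+1,\qquad j_1=n_+-N(C\cap R),\qquad j_2=n-n_+-N(R\setminus C).$$
If $N(D_1)=j_1$ and $N(D_2)=j_2$, then $N(D)=n$ and $C$ is a witness. Since $\mu(C)=p$, $ap=p+\epsilon$ and $b(1-p)=1-p-\epsilon$, we have
$$|j_1-an\mu(D_1)|\le\Delta+1,\qquad|j_2-bn\mu(D_2)|\le\Delta+1.$$
In particular $1\le j_1,j_2\le n$ for large $n$.

For $j\ge1$, the Poisson weights $\pi(x,j)=e^{-x}x^j/j!$ satisfy
$$\pi(x,j)\ge(e\sqrt j)^{-1}e^{-(j-x)^2/x},\qquad\pi(bx,j)=\pi(ax,j)\,e^{-\lambda(j-x)}.$$
Also $e^{-\lambda(j_1-n\mu(D_1))}=e^{-\lambda(n_+-np)}L(C)$. Therefore, for large $n$,
$$\pi(bn\mu(D_1),j_1)\;\pi(bn\mu(D_2),j_2)\ge L(C)\,\exp\{-\lambda n\epsilon-B_2\,\eta\,n^\kappa\},$$
with $B_2$ independent of $\alpha$, $n$ and $C$.

This bounds from below the conditional probability that $N(D)=n$ and $\mathcal F$ contains a witness. Take the supremum over typical $C$, integrate using (11), and divide by $\mathbf{Pr}\{N(D)=n\}$ using (6). We get
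$$\mathbf{Pr}\{\Omega_n(\mathcal F)\}\ge\tfrac12\exp\{-nI+\Lambda_n-B_2\,\eta\,n^\kappa\}.$$
Proposition A.8 concludes, since $\eta\to0$ as $\alpha\to0$. ∎

### A.7 Proofs of the results of Sections 4 and 5

**Proof of Theorem 4.1.** The event in the theorem is contained in $\Omega_n(\mathcal N(\gamma,\alpha))$. So (7) and Proposition A.7 give the upper bound. By Lemma A.1, the event contains $\Omega_n(\mathcal N(\gamma,\alpha/2))$ up to a set of probability at most $e^{-nI'}$. So Proposition A.9 gives the lower bound. ∎

**Proof of Theorem 4.2.** Theorem 4.1 expresses $c\,\mathcal A(\gamma)$ as the infimum of a monotone set function over the neighbourhoods of $\gamma$. Hence $\mathcal A$ is upper semicontinuous on the compact set $\Gamma_p$ and attains its maximum. To see that the maximum is positive, approximate $D$ from inside by a smooth body of positive curvature, and shrink that body to measure $p$.

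By Lemma A.1, each $C\notin\Gamma_p$ has a neighbourhood that contains a witness with probability at most $e^{-nI'}$, for some $I'>I$. Together with Theorem 4.1 and a finite covering, this gives
$$\limsup_n n^{-\kappa}\big(\log\mathbf{Pr}\{\Omega_n,\,C_n\in\mathcal F\}+nI\big)\le c\sup_{\mathcal F\cap\Gamma_p}\mathcal A$$
for closed $\mathcal F\subset\Gamma$, with $\sup\emptyset=-\infty$. For open $\mathcal F$, Theorem 4.1 gives the reverse inequality for the lower limit. The case $\mathcal F=\Gamma$ is (3). Dividing by $\rho(\mu,n,\epsilon)$ gives the large deviation principle. ∎

**Proof of Theorem 5.1.** Here $\mathcal A=|D|^{-\kappa}\,\mathrm{as}$. By (2), the maximizers of $\mathcal A$ on $\Gamma_p$ are exactly the members of $\mathcal E_D$, and $\mathcal A^*$ has the stated value. Let $\Pi$ be a subsequential limit of the conditional laws of $C_n$. By Theorem 4.2, $\Pi(\mathcal E_D)=1$. Let $\mathcal E^\circ$ be the nonempty open set of those $E\in\mathcal E$ that lie in $\operatorname{int}D$.

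Let $\mathcal B\subset\mathcal E_D$ be compact, and let $T$ be an affine map of determinant one with $T\mathcal B\subset\mathcal E^\circ$. We claim that
$$\Pi(\mathcal B)\le\Pi(T\mathcal B). \tag{12}$$
Write $\mathcal B^\alpha$ for the closed $\alpha$-neighbourhood of $\mathcal B$ in $\Gamma$, and $Z$ for the union of its members. For small $\alpha$, both $Z$ and $TZ$ lie in $D$. The sample points in $TZ$ then have the same law as the images under $T$ of the sample points in $Z$. So $\Omega_n(\mathcal B^\alpha)$ and $\Omega_n(T(\mathcal B^\alpha))$ have the same probability. With $\alpha'=(1+\mathrm{Lip}\,T)\alpha$, Lemma A.1 gives
$$\mathbf{Pr}\{\Omega_n,\,C_n\in\mathcal B^\alpha\}\le\mathbf{Pr}\{\Omega_n(T(\mathcal B^\alpha))\}\le\mathbf{Pr}\{\Omega_n,\,C_n\in(T\mathcal B)^{\alpha'}\}+e^{-nI'}.$$
Divide by $\rho(\mu,n,\epsilon)$, pass to the limit along the subsequence, and let $\alpha\to0$. This proves (12), which extends to Borel sets by inner regularity.

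If $\mathcal B$ and $T\mathcal B$ both lie in $\mathcal E^\circ$, we can also apply (12) to $T^{-1}$, so equality holds. The translates of $\Pi|_{\mathcal E^\circ}$ under the group therefore agree on their overlaps, and define an invariant Radon measure on $\mathcal E$. Hence $\Pi=t\,\Theta$ on $\mathcal E^\circ$ for some $t\ge0$.

By transitivity, each $E\in\mathcal E_D$ has a neighbourhood that some $T$ maps into $\mathcal E^\circ$. So (12) also gives $\Pi\le t\,\Theta$ on all of $\mathcal E_D$. Finally, $\Theta(\mathcal E_D\setminus\mathcal E^\circ)=0$. Indeed, for a fixed shape, the centers of the ellipsoids contained in $D$ form a convex set, and its interior points correspond to members of $\mathcal E^\circ$.

Thus $\Pi$ is the normalized restriction of $\Theta$ to $\mathcal E_D$. Since $\Gamma$ is compact, the whole sequence converges. ∎

**Proof of Proposition 5.2.** Let $\mu$ be uniform on a disc $D$. Let $E$ be the concentric disc of measure $p$, let $E'$ be a slightly larger one, and put $\omega=n\mu|_{E'}$. Since $e^\lambda=1+\lambda/b$, every convex $C$ satisfies
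$$L_\omega(C)=\sum_{S\subset N\cap C}(\lambda/b)^{\#S}e^{-\lambda\omega(C)}\le\sum_{S\subset N}(\lambda/b)^{\#S}e^{-\lambda\omega(\operatorname{conv}S)}.$$
Group the sets $S$ according to the vertex set $V$ of their convex hull. The group of $V$ contributes $(\lambda/b)^{\#V}$ times $L_\omega(\operatorname{conv}V)$, the latter computed without the points of $V$. Mecke's formula gives
$$e^{\Lambda(\Gamma,\omega)}\le\sum_{j\ge0}\frac{(\lambda n\mu(E'))^j}{j!}\,P_j,$$
where $P_j$ is the probability that $j$ uniform points of a disc are in convex position.

Bárány [4] proved that $j^2P_j^{1/j}\to2\pi^2e^2$. By Stirling's formula, the logarithm of the series is therefore at most $(3+o(1))(2\pi^2\lambda n\mu(E'))^{1/3}$. For small $\alpha$, all members of $\mathcal N(E,\alpha)$ lie in $E'$. Applying Proposition A.8 and letting $E'$ shrink to $E$, we obtain
$$c\cdot2\pi^{2/3}p^{1/3}\le3(2\pi^2\lambda p)^{1/3},$$
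which is the claim. ∎

**Proof of Proposition 5.3.** If $C_n$ has more than $v_n$ vertices, then $\Gamma$ has at least $2^{v_n}$ traces on the sample. Cover $\Gamma$ by $e^{O(n^\kappa)}$ brackets $[C_i^-,C_i^+]$ whose gaps $R_i=C_i^+\setminus C_i^-$ satisfy $n\mu(R_i)=O(n^\kappa)$.

Let $N$ have intensity $bn\mu$. The number of traces on $N$ is at most $\sum_j2^{N(R_j)}$, and
$$\sup_\Gamma L_{n\mu}\le\sum_ie^{\lambda(N(C_i^+)-n\mu(C_i^-))}.$$
The product of the $i$-th term of this sum and the $j$-th term of the previous one has expectation at most $\exp\{\lambda n\mu(R_i)+an\mu(R_j)\}$. As in (7), Markov's inequality and (6) give
$$\mathbf{Pr}\{\Omega_n,\ C_n\text{ has more than }v_n\text{ vertices}\}\le2^{-v_n}e^{-nI+O(n^\kappa)}.$$
With (3), this proves the first claim.

The rare event for the polytopes is contained in $\Omega_n$. On the part of $\Omega_n$ where $C_n$ has at most $v_n$ vertices, it occurs, and $C_n$ is a maximizer for both classes. The remaining part is negligible at speed $n^\kappa$, and by Lemma A.1 so is the choice among maximizers. ∎
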